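\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{assum}[thm]{Assumption}
\theoremstyle{definition}
\newtheorem{rem}[thm]{Remark}
\newtheorem{exmp}[thm]{Example}
\newcommand{\fd}{\hat f_{\mathrm{L,d}}}
\newcommand{\fc}{\hat f_{\mathrm{L,c}}}

\title{A direct proof of the error bounds for lattice piecewise affine
approximations of explicit linear MPC}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, a short proof is given of the main theorem of Xu, Lou,
De~Schutter and Xiong on lattice piecewise affine (PWA) approximations of
explicit linear model predictive control (MPC). The theorem states that, once
every affine piece of the optimal control law occurs among the samples, the
law lies between its disjunctive and conjunctive approximations, so that their
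gap bounds both errors. The original proof rests on the lattice representation
theorem. The present proof examines the first point of a line segment at which
a bound could begin to fail, and uses one fact: a concave function that is
positive at two points is positive between them. It requires no regions,
breakpoints, slopes, induction or case distinctions. It applies to any convex
domain and to arbitrarily placed samples, and it yields the representation
theorem as a by-product.
\end{abstract}

\section{Introduction}

Linear model predictive control (MPC) obtains each input by solving a quadratic
program whose data depend on the current state. The resulting control law is a
continuous piecewise affine (PWA) function of the state \cite{Bemporad}, and
explicit MPC computes this function offline. Its regions can be too numerous to
store and search. For this reason the law was rewritten in \cite{Wen,Xu2016}
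as a lattice PWA function, that is, a maximum of minima of its affine pieces.

However, an exact lattice representation is built from the complete explicit
solution. Xu, Lou, De~Schutter and Xiong \cite{Xu2021} instead construct two
lattice approximations from sampled states. Their main theorem
\cite[Section~4.1]{Xu2021} says that these enclose the optimal law when no
affine piece has been missed. To prove it, they identify each sampled term with
a term of the full lattice representation over unique order (UO) regions, on
which the pieces are ordered in a fixed way. The essential inequality is thus
imported from the representation theorem in \cite{Xu2016}.

That theorem has a long history; see \cite{Bartels,Tarela,Scholtes} and the
account in \cite{Ovch2008}. Its core is the \emph{separation property}: for any
two points, some piece is at least the function at the first and at most the
function at the second. One approach proves this by induction on a distance
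between the regions of a hyperplane arrangement \cite{Ovch2000}, or between the
corresponding permutations \cite{Ovch2008}. Another approach, the shortest that
I know in the literature, restricts the function to a segment and compares the
slopes of its pieces with that of a chord \cite{Ovch2002,AHT}.\footnote{The
chord argument is described and attributed from memory. No proof below depends
on it.}

In this paper, the theorem of \cite{Xu2021} is proved without searching for a
separating piece. A whole term of the approximation is treated as one concave
function and compared directly with the control law. The inequality obtained
(Lemma~\ref{lem:term}) is a known equivalent of the separation property, and
the restriction to a segment is borrowed from the earlier work. The
contribution is the argument on the segment.

Section~\ref{sec:pre} recalls the control law and the two approximations.
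Section~\ref{sec:error} contains the proof and compares it with the earlier
ones, and Section~\ref{sec:concl} concludes.

\section{Preliminaries}\label{sec:pre}

\subsection{Explicit linear MPC problem}

After the predicted states are eliminated, the MPC problem at the state
$\bm x\in\mathbb R^{n_x}$ reads
\begin{equation}\label{eq:qp}
\min_U\ \tfrac12U^THU+\bm x^TFU
\quad\text{s.t.}\quad GU\le\bm w+E\bm x,
\end{equation}
with $H\succ0$. Let $\Omega$ be a convex set of feasible states, $U^*(\bm x)$
the unique optimizer, and $u^*(\bm x)$ its first input. As in \cite{Xu2021},
the input is scalar; several inputs are handled one component at a time.

By \cite{Bemporad}, $u^*$ is continuous PWA: it is continuous, and $\Omega$ is
covered by finitely many closed polyhedra, on each of which $u^*$ equals an
affine function. These affine functions are called the \emph{pieces} of $u^*$.

\begin{rem}
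This classical fact is the setting in which the theorem is stated. For
completeness, here is the standard argument (cf.\ \cite{Robinson}). A feasible
$U$ is optimal if and only if $HU+F^T\bm x+G^T\bm\lambda=0$ for some
$\bm\lambda\ge0$ such that each constraint is tight or has multiplier zero.
Fixing one alternative per constraint gives a polyhedron in
$(\bm x,U,\bm\lambda)$, whose projection to the state space is a closed
polyhedron. On this projection $U^*$ preserves convex combinations, by
uniqueness, and so is affine. Finitely many such closed sets cover $\Omega$,
which gives continuity.
\end{rem}

\subsection{Lattice PWA approximations}

The data are states $\bm x_1,\dots,\bm x_{N_s}\in\Omega$ and affine functions
$u_1,\dots,u_{N_s}$ with $u_i(\bm x_i)=u^*(\bm x_i)$. Following
\cite{Xu2021}, put
\[
J_{\ge,i}=\{j\mid u_j(\bm x_i)\ge u_i(\bm x_i)\},\qquad
J_{\le,i}=\{j\mid u_j(\bm x_i)\le u_i(\bm x_i)\}.
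\]
The disjunctive and conjunctive approximations are
\begin{equation}\label{eq:approx}
\fd(\bm x)=\max_{1\le i\le N_s}\ \min_{j\in J_{\ge,i}}u_j(\bm x),\qquad
\fc(\bm x)=\min_{1\le i\le N_s}\ \max_{j\in J_{\le,i}}u_j(\bm x).
\end{equation}
The inner minima and maxima are called \emph{terms}.

\section{Approximation error}\label{sec:error}

\subsection{Bound for a single term}

\begin{lem}\label{lem:term}
Let $\Omega$ be convex and let $u_1,\dots,u_N$ be affine. Let
$f:\Omega\to\mathbb R$ be continuous, with
$f(\bm x)\in\{u_1(\bm x),\dots,u_N(\bm x)\}$ for every $\bm x\in\Omega$. For
$\bm a\in\Omega$, put
\[
J=\{j\mid u_j(\bm a)\ge f(\bm a)\},\qquad g=\min_{j\in J}u_j .
\]
Then $g\le f$ on $\Omega$, with equality at $\bm a$.
\end{lem}

\begin{proof}
Some $u_j$ equals $f$ at $\bm a$, so $g(\bm a)=f(\bm a)$. Suppose that
$f(\bm b)<g(\bm b)$, and identify the segment from $\bm a$ to $\bm b$ with
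$[0,1]$. The nonempty set $W=\{t\mid f(t)<g(t)\}$ is open in $[0,1]$ and omits
$0$, so it omits $s=\inf W$.

Take $t_n\in W$ with $t_n\to s$. After passing to a subsequence,
$f(t_n)=u_k(t_n)$ for one fixed $k$, and hence $f(s)=u_k(s)$. Since
$u_k(t_1)<g(t_1)$, we have $k\notin J$, which means that $u_k(0)<g(0)$. The
concave function $g-u_k$ is thus positive at $0$ and at $t_1$, and therefore at
$s\in[0,t_1]$. So $s\in W$, a contradiction.
\end{proof}

\subsection{Deviations of the approximations from the control law}

The following assumption and theorem are those of \cite{Xu2021}.

\begin{assum}\label{ass:all}
Every piece of $u^*$ on $\Omega$ occurs among $u_1,\dots,u_{N_s}$.
\end{assum}

\begin{thm}\label{thm:main}
Let Assumption~\ref{ass:all} hold, and put
$\varepsilon=\sup_{\bm x\in\Omega}\bigl(\fc(\bm x)-\fd(\bm x)\bigr)$. Then, for
every $\bm x\in\Omega$,
\begin{equation}\label{eq:bounds}
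-\varepsilon\le\fd(\bm x)-u^*(\bm x)\le0,\qquad
0\le\fc(\bm x)-u^*(\bm x)\le\varepsilon .
\end{equation}
In particular, $\varepsilon=0$ implies $\fd=\fc=u^*$ on $\Omega$.
\end{thm}

\begin{proof}
By Assumption~\ref{ass:all}, Lemma~\ref{lem:term} applies to $u^*$ and the
$u_j$, and also to $-u^*$ and the $-u_j$. With $\bm a=\bm x_i$ it gives
\[
\min_{j\in J_{\ge,i}}u_j\ \le\ u^*\ \le\ \max_{j\in J_{\le,i}}u_j
\quad\text{on }\Omega .
\]
As this holds for every $i$, we get $\fd\le u^*\le\fc$. The differences
$u^*-\fd$ and $\fc-u^*$ are therefore nonnegative, and their sum is at most
$\varepsilon$. This proves \eqref{eq:bounds}.
\end{proof}

\begin{rem}
In \cite{Xu2021} the domain is a box, on which the supremum is a maximum, and
the samples are perturbed into the interiors of UO regions.
Theorem~\ref{thm:main} needs neither restriction.
\end{rem}

\begin{exmp}
Minimizing $\frac12u^2+xu$ subject to $|u|\le1$ gives
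$u^*(x)=\max\{-1,\min\{1,-x\}\}$. On $\Omega=[-2,2]$, take the samples
$x_1=-2$, $x_2=2$ and $x_3=1$, with $u_1=1$, $u_2=-1$ and $u_3=-x$. The third
sample lies on a kink, which is allowed here. After redundant entries are
removed, \eqref{eq:approx} becomes
\[
\fd(x)=\max\{\min\{1,-x\},-1\},\qquad \fc(x)=\min\{1,\max\{-1,-x\}\},
\]
and both equal $u^*$. If only the third sample is kept, both approximations
equal $-x$. Then $\varepsilon=0$ although neither is exact, so
Assumption~\ref{ass:all} cannot be dropped.
\end{exmp}

\subsection{Comparison with earlier proofs}

The proof in \cite{Xu2021} needs the UO regions, the full lattice
representation over them, and the agreement of the sampled index sets with the
regional ones. Here all three are removed, and the representation theorem
becomes a consequence. Indeed, write $g_{\bm a}$ for the function $g$ of
Lemma~\ref{lem:term}. The lemma says that
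\[
f=\max_{\bm a\in\Omega}g_{\bm a},
\]
and this is a finite maximum because only finitely many sets $J$ occur.

The inductive proofs \cite{Ovch2000,Ovch2008} first join two regions by a chain
of adjacent ones, using a segment in general position. They then follow a
candidate piece along the chain, with a case distinction at each step. Points
on the boundaries of regions are reached by a density argument.

The chord argument \cite{Ovch2002,AHT} is the closest to the present one. It
divides the segment into intervals on which $f$ is affine and draws the chord
between the ends of the graph. It then shows that on one of these intervals the
graph meets the chord with a slope no larger than that of the chord. Finally,
it extends this piece to both ends of the segment to obtain the separation
property, from which the bound on a term is deduced. That argument is already
short, and the saving over it lies mainly in what has to be constructed. The
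proof of Lemma~\ref{lem:term} has no subdivision, no auxiliary line and no
comparison of slopes, and it involves only the functions named in the
statement.

In fact, the proof never needs to do arithmetic with function values. Apart
from continuity, it uses the affine form of the $u_j$ only through the
convexity of
\[
\{u_k<g\}=\bigcap_{j\in J}\{u_k<u_j\}.
\]
Hence the same proof gives Lemma~\ref{lem:term} for any continuous functions
$u_1,\dots,u_N$ such that all the sets $\{u_k<u_j\}$ are convex, even when they
have no slopes to compare. This agrees with Ovchinnikov's observation
\cite{Ovch2008} that the representation theorem is combinatorial in nature.

\section{Conclusions}

The error bounds of \cite{Xu2021}, together with the criterion for error-free
approximation, follow from the continuity of the control law, the finiteness of
the set of its pieces, and the concavity of a minimum of affine functions. The
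proof covers every convex domain and every placement of the samples. As in the
original theorem, Assumption~\ref{ass:all} must be verified separately.

\end{document}
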